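\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\las}{\mathrm{las}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Move}{Move}
\DeclareMathOperator{\Copy}{Copy}

\title{The semidefinite programming hierarchy for packing problems is not computable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of unit balls that fit into a semialgebraic convex body can be computed by quantifier elimination. De Laat and Vallentin bound this number by a hierarchy of infinite-dimensional semidefinite programs. We ask whether these bounds can be computed too, and show that they cannot. For every step of the hierarchy there is a dimension in which no algorithm approximates its value to within a certain fixed error, or decides whether it proves a given packing optimal. Every upper semicomputable real number from $7$ on is the value of the first step, the theta number, for some semialgebraic convex body. It also follows that no step equals, in general, its supremum over finite subgraphs.
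\end{abstract}

\section{Introduction}

\subsection{Packing balls into a container}

For a compact set $V\subseteq\R^d$ and $r>0$, let $G(V,r)$ be the graph on $V$ in which distinct points are adjacent if their distance is less than $r$. By a \emph{container} we mean a semialgebraic convex body $\K\subseteq\R^d$. Here and below, semialgebraic sets and maps are given by polynomials with rational coefficients. The \emph{packing graph} of $\K$ is $G(V,2)$, where $V$ is the set of centers of the unit balls contained in $\K$. Its independence number $\alpha(\K)$ is the largest number of unit balls which can be packed into $\K$.

Finding $\alpha(\K)$ is hard, but it is a finite task. The statement that $N$ balls fit is a first-order sentence about the reals, so Tarski's algorithm \cite{Tarski} decides it. Since this is far too slow, in practice one turns to convex relaxations. The survey \cite{Vallentin} compares the two approaches.

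\subsection{The hierarchy of de Laat and Vallentin}

The graphs $G(V,r)$ are \emph{compact topological packing graphs} in the sense of de Laat and Vallentin \cite{LV}: the vertex set is a compact Hausdorff space, and every finite clique has an open neighborhood which is a clique. For such a graph $G$ let $I_k$ be the compact space of independent sets of size at most $k$, and let $I_{=1}$ be the set of singletons. For a symmetric kernel $K$ on $I_t$ put
\[
A_tK(S)=\sum_{J,J'\in I_t:\,J\cup J'=S}K(J,J'),\qquad S\in I_{2t}.
\]
Step $t$ of their extension of Lasserre's hierarchy is
\[
\las_t(G)=\sup\big\{\lambda(I_{=1}) : \lambda(\{\emptyset\})=1,\ \lambda(A_tK)\ge0\text{ for all }K\succeq0\big\},
\]
where $\lambda$ ranges over the positive Radon measures on $I_{2t}$ and $K$ over the continuous positive definite kernels. We write $\las_t(\K)$ when $G$ is the packing graph of $\K$.

These numbers decrease with $t$ and reach $\alpha(G)$ at $t=\alpha(G)$ at the latest \cite[Theorem 2]{LV}. By \cite[Theorems 1 and 3]{LV}, the first step is Schrijver's version of the Lov\'asz theta number:
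\begin{equation}\label{eq:theta}
\las_1(G)=\inf\big\{a : F\succeq0,\ F(x,x)\le a-1,\ F(x,y)\le-1\text{ for independent pairs }\{x,y\}\big\},
\end{equation}
where $F$ is a continuous kernel on the vertex set. For spherical codes this is the linear programming bound. The second step has been used to prove that the optimal kissing configuration in dimension four is unique \cite{D4}.

\subsection{Computability of the hierarchy}

A relaxation is meant to be easier than the problem it relaxes. We therefore ask: \emph{Is there an algorithm which computes $\las_t(\K)$ to any desired precision?} The answer is negative at every step.

\begin{theorem}\label{thm:gap}
For every $t\ge1$ there are a dimension $d$, a number $\epsilon>0$, and an algorithm which turns a Turing machine $M$ into a container $\K_M\subseteq\R^d$ with $\alpha(\K_M)=4t$ and
\begin{align*}
\las_t(\K_M)&=4t+1&&\text{if $M$ does not halt},\\
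\las_t(\K_M)&\le4t+1-\epsilon&&\text{if $M$ halts}.
\end{align*}
\end{theorem}

So it is undecidable whether step $t$ proves a given packing to be optimal. For $t=1$ the container holds exactly four balls, and no algorithm can tell whether the theta number excludes a fifth. Moreover, a procedure that produces upper bounds converging to $\las_t(\K)$, for instance by enlarging a space of trial kernels, has no computable stopping rule which guarantees an error below $\epsilon$.

Theorem~\ref{thm:gap} leaves open the possibility that each single value is a computable number. This fails too. A real number is \emph{upper semicomputable} if it is the infimum of a computable sequence of rationals. An example which is not computable is $\sum 4^{-m}$, summed over the indices $m$ of the machines that do not halt.

\begin{theorem}\label{thm:values}
For every container $\K$ and every $t$ the number $\las_t(\K)$ is upper semicomputable. Conversely, every upper semicomputable number $\theta\ge7$ equals $\las_1(\K)$ for some container $\K$.
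\end{theorem}

In \cite[Section 1.4]{LV} the option of using only finitely supported measures is mentioned and set aside for lack of a duality theory. That option gives the supremum of $\las_t$ over the finite induced subgraphs, and it turns out to be a different bound.

\begin{corollary}\label{cor:finite}
For every $t\ge1$ there is a container whose packing graph $G$ satisfies
\[
\sup\{\las_t(H):H\text{ is a finite induced subgraph of }G\}<\las_t(G).
\]
\end{corollary}

After some preparation in Section~\ref{sec:compare}, the proofs take three steps. In Section~\ref{sec:cantor} we express that a machine runs forever by a polynomial equation whose unknowns lie in a Cantor set. This set is not semialgebraic. In Section~\ref{sec:marginal}, which contains the main idea, we show that finitely many equations between marginals of a measure can nevertheless force a variable to lie in it, with a failure probability proportional to the error in the equations. In Section~\ref{sec:matching} we construct graphs on which step $t$ enforces such equations between marginals.

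\subsection{Related results in the literature}

The closest earlier work is by Cohn and Salmon \cite{CS}. They study the supremum in Corollary~\ref{cor:finite} under the name \emph{discrete Lasserre hierarchy}, and they prove that it has the same Euclidean limit as $\las_t$. Lemmas~\ref{lem:hom} and~\ref{lem:cont} below are variants of facts from their paper. Convergence of related hierarchies to the independence number is proved in \cite{Bekker,BO}. Manin and Marcolli \cite{MM} consider computability for sphere packings, but for asymptotic bounds and not for relaxations. We know of no earlier result on the computability of $\las_t$, and of no earlier example as in Corollary~\ref{cor:finite}.

Semidefinite hierarchies also meet undecidability in the theory of nonlocal games \cite{NPA,MIP}. There each step is a finite program and the original problem is undecidable, whereas here the original problem is decidable and each step is not. We use no result from that theory. Theorem~\ref{thm:values} is modeled on the characterization of entropies by Hochman and Meyerovitch \cite{HM}. Undecidability of mortality for piecewise affine maps \cite{BBKPT} suggests encoding machines by invariant measures. By itself this gives no gap, because a long finite orbit carries an almost invariant measure.

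We borrow the following ideas. The digit masks in Section~\ref{sec:cantor} go back to Jones and Matiyasevich \cite{JM}, and moving digits by adding sparse sets is a technique of Je\.z and Okhotin \cite{JO}. The proof of Lemma~\ref{lem:test} is inspired by the proofs of relative property (T) by Burger \cite{Burger} and Shalom \cite{Shalom}. Section~\ref{sec:matching} builds on Grigoriev's lower bound for the parity principle \cite{Grigoriev}, in the sharp form due to Potechin \cite{Potechin}.

\section{Comparing packing graphs}\label{sec:compare}

In this section we collect basic properties of $\las_t$, and we show that a large class of graphs can be realized by containers. All graphs are compact metrizable topological packing graphs.

A \emph{polynomial of degree at most $k$} is a function on the independent sets of the form
\[
p(S)=\sum_{J\in I_k:\,J\subseteq S}f(J),
\]
where $f$ is a bounded Borel function on $I_k$. By M\"obius inversion $p$ determines its coefficient function $f$. So a measure $\lambda$ on $I_{2t}$ defines a functional $L(p)=\lambda(f)$ on the polynomials of degree at most $2t$. If $p$ has degree at most $t$, then $p^2$ has coefficient function $A_t(f\otimes f)$. Hence a positive measure is feasible for $\las_t(G)$ if and only if
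\[
L(1)=1\qquad\text{and}\qquad L(p^2)\ge0\quad\text{whenever }\deg p\le t.
\]
For continuous $f$ this is Mercer's theorem, and one passes to Borel $f$ by $L^2$-approximation. We will often use two consequences for polynomials of degree at most $t$: the Cauchy--Schwarz inequality holds, and $0\le L(p)\le1$ if $p$ takes only the values $0$ and $1$.

We write $G\to H$ if some Borel map between the vertex sets sends independent pairs to independent pairs, where a pair always has two distinct elements. The \emph{join} of graphs is their disjoint union with all edges between different parts added.

\begin{lemma}\label{lem:hom}
If $G\to H$, then $\las_t(G)\le\las_t(H)$. The value of $\las_1$ on a finite disjoint union is the sum of its values on the parts, and on a finite join it is their maximum.
\end{lemma}

\begin{proof}
The map is injective on each independent set, so pulling back a polynomial does not raise its degree. Hence the image of a feasible measure is feasible, with the same objective value.

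A feasible functional for a disjoint union of two graphs restricts to feasible functionals $L^1,L^2$ on the parts. Conversely, given $L^1$ and $L^2$, put $L(pq)=L^1(p)L^2(q)$. For $p,q$ of degree at most one we get $L((p+q)^2)\ge(L^1(p)+L^2(q))^2\ge0$. For a join use block diagonal kernels in \eqref{eq:theta}.
\end{proof}

\begin{lemma}\label{lem:cont}
For compact $V\subseteq\R^d$ we have $\lim_{r\uparrow2}\las_t(G(V,r))=\las_t(G(V,2))$.
\end{lemma}

\begin{proof}
Split $V$ into $N$ Borel sets of diameter less than $1$, and let $\chi_j$ be the polynomial on $G(V,1)$ which counts the points in the $j$-th set. By Cauchy--Schwarz, a feasible $L$ is at most $1$ on every product of at most $2t$ of the $\chi_j$. Summing over these products shows that feasible measures have mass at most $2^N$. So they form a weak* compact set.

For $1\le r\le2$, the feasible measures for $G(V,r)$ are the members of this set which are concentrated on the closed set of configurations with all distances at least $r$. As $r\uparrow2$ these compact sets decrease to the feasible set for $r=2$, and the objective is continuous.
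\end{proof}

\begin{definition}
A nonempty graph has \emph{finite rank} if its vertex set is the disjoint union of compact semialgebraic cliques $V_1,\dots,V_N$, and if for $u\ne v$ the nonadjacent pairs in $V_u\times V_v$ are the zeros of a finite sum $\sum_ja_j(x)b_j(y)$ with continuous semialgebraic functions $a_j,b_j$.
\end{definition}

\begin{lemma}\label{lem:realize}
Given a graph $G$ of finite rank, one can compute a semialgebraic homeomorphism $\Phi$ from its vertex set onto a set $W\subseteq\R^d$ which is an isomorphism from $G$ to $G(W,2)$. One can also compute a container $\K\subseteq\R^d$ with $\alpha(\K)=\alpha(G)$ and $\las_t(\K)=\las_t(G)$ for all $t$. The dimension $d$ depends only on $N$, the ambient dimensions of the $V_u$, and the lengths of the sums.
\end{lemma}

\begin{proof}
After squaring, the sum belonging to $V_u\times V_v$ is nonnegative, and we write it as an inner product $a_{uv}(x)\cdot a_{vu}(y)$. We use one block of coordinates for every pair $\{u,v\}$ and one for every $u$. For $x\in V_u$, let $\Phi_0(x)$ be $a_{uv}(x)$ in the block $\{u,v\}$ for each $v\ne u$, be $(1,x,0)$ in the block $u$, and be zero elsewhere. Replace the last entry of block $u$ by $1+\|\Phi_0(x)\|$, and rescale the result to length $\sqrt2$ to get $\Phi(x)$. The map $\Phi$ is injective and continuous. We have $\Phi(x)\cdot\Phi(y)\ge0$, with equality exactly for independent pairs. So all distances in $W$ are at most $2$, with equality exactly for independent pairs.

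Let $B$ be the closed unit ball, let $V$ be the convex hull of $W\cup\frac12B$, and let $\K=V+B$. The packing graph of $\K$ is $G(V,2)$, and a description of $\K$ is found by quantifier elimination. The set $W\cup\frac12B$ has diameter at most $2$, and since $\sqrt2+\frac12<2$, distance $2$ occurs only within $W$. By strict convexity of the norm the same is true of $V$. Thus the inclusion gives $G(W,2)\to G(V,2)$, and collapsing $V\setminus W$ to one point of $W$ gives $G(V,2)\to G(W,2)$. Now apply Lemma~\ref{lem:hom}.
\end{proof}

\section{Equations over a Cantor set}\label{sec:cantor}

In this section we encode infinite computations by one polynomial equation. For a subset $X$ of $\N=\{1,2,\dots\}$ put $[X]=\sum_{n\in X}16^{-n}$, and let
\[
C=\{[X]:X\subseteq\N\}\subseteq[0,1/15].
\]
A set of reals is \emph{effectively closed} if its complement is the union of a computable sequence of rational open intervals.

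\begin{proposition}\label{prop:dioph}
For every effectively closed set $Z\subseteq[0,1]$ there is a polynomial $F$ with rational coefficients in $m\ge4$ variables such that
\[
Z=\{x_1+2x_2+4x_3+8x_4 : x\in C^m,\ F(x)=0\}.
\]
\end{proposition}

\begin{proof}
Call a relation between subsets of $\N$ \emph{definable} if it can be expressed by finitely many polynomial equations over $\mathbb{Q}$ in the numbers $[X]$ and in existentially quantified unknowns from $C$. A sum of squares combines such equations into one. We use repeatedly that a number has at most one expansion in base $16$ in which infinitely many digits differ from $15$.

\medskip\noindent\textsl{Boolean operations:}
Finite sets and complements are definable. The equation $[X]+[Y]=[U]+2[W]$ says that $U$ is the symmetric difference and $W$ the intersection of $X$ and $Y$. So all Boolean operations are definable. The shifts $X\pm1$, taken within $\N$, are definable because $[X+1]=[X]/16$.

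\medskip\noindent\textsl{Powers of two:}
Let $P=\{2^k:k\ge0\}$. Then $p=[P]$ satisfies $p^2=p-\frac1{16}+2y$ for some $y\in C$. If $(p',y')\in C^2$ is another solution, then
\[
(p-p')(1-p-p')=2(y'-y).
\]
A nonzero difference of two elements of $C$ has absolute value in $16^{-n}[\frac{14}{15},\frac{16}{15}]$ for some $n$. So if $p\ne p'$, the two sides have absolute values in $16^{-n}[0.8,1.1]$ and $16^{-n'}[1.8,2.2]$, which is impossible. Hence $P$ is definable.

Let $D_k=\{2^k,\dots,2^{k+1}-1\}$, and for $i\in\{0,1,2,3\}$ let $Q_i$ be the union of the blocks $D_k$ with $k\equiv i\pmod 4$. We read the indices of the $Q_i$ modulo $4$. These sets are definable, since they are the unique solution of
\[
Q_i=\big((Q_i+1)\setminus P\big)\cup\big((Q_{i-1}+1)\cap P\big),
\]
with $1$ added to the right side for $i=0$. Put $P_i=P\cap Q_i$. The dilates $4P_i$ and $8P_i$ differ from $P_{i+2}$ and $P_{i+3}$ by finite sets. The expansion of $[P_i]^3$ has only the digits $0,1,3,6$, and the digit $1$ occurs exactly on $3P_i$. So $[P_i]^3=[Y]+3[Y']+6[Y'']$ defines $Y=3P_i$.

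\medskip\noindent\textsl{Moving digits:}
For $c\in\{3,4,8\}$ we claim that the operation
\[
T_{c,i}(X)=\big((X\cap Q_i)+cP_i\big)\cap(Q_{i+2}\cup Q_{i+3})
\]
is definable. The product $[X\cap Q_i][cP_i]$ is the sum of the terms $16^{-(n+c2^j)}$ with $n\in X\cap D_k$ and $j\equiv k\equiv i\pmod 4$. Group them according to $l=\max(j,k)$. If $j<l$, then the position $n+c2^j$ lies in $D_l\cup D_{l+1}$. If $j=l$, then it lies in $D_{l+1}\cup D_{l+2}\cup D_{l+3}$ and it determines $n$. Every term of group $l$ has a factor with exponent at least $2^l$, so the whole group has sum at most
\[
2\cdot\tfrac1{15}\cdot\tfrac{16}{15}\cdot16^{-2^l}<16^{-2^l}.
\]
Therefore the terms with positions in $D_l\cup D_{l+1}$ add up to a number whose nonzero digits all lie in $D_l\cup D_{l+1}$. The other terms add up to $[T_{c,i}(X)]$. Thus $T=T_{c,i}(X)$ is defined by
\[
[X\cap Q_i][cP_i]=[T]+[Y_1]+2[Y_2]+4[Y_3]+8[Y_4]
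\]
together with $T\subseteq Q_{i+2}\cup Q_{i+3}$ and $Y_1,\dots,Y_4\subseteq Q_i\cup Q_{i+1}$.

In particular the following operations are definable:
\begin{align*}
\Move(X)&=\textstyle\bigcup_iT_{3,i}(X)=\{2^{k+2}+a : 2^k+a\in X,\ 0\le a<2^k\},\\
\Copy(X)&=T_{4,0}(X)\cup T_{8,1}(X)\cup T_{4,2}(X)\cup T_{8,3}(X).
\end{align*}
All elements of $\Copy(X)$ have the form $4^l+n$ with $n\in X$ and $n<4^l/2$, and for each $n\in X$ the least such $l$ occurs. So the unique solution of $R=\Copy(X)\cup\Move(R)$ is
\[
R(X)=\{4^l+n : n\in X,\ n<4^l/2\}.
\]

\medskip\noindent\textsl{Running a machine:}
There is a deterministic Turing machine with cells $1,2,\dots$, one work track, and four read-only tracks holding sets $X_1,\dots,X_4$, which runs forever if and only if $[X_1]+2[X_2]+4[X_3]+8[X_4]\in Z$. It starts in cell $1$ at time $1$, never leaves the tape, and idles after halting. The \emph{content} of a cell is its work symbol, together with the state of the machine if the head is there. For each content $\gamma$ other than a blank without head, let
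\[
W_\gamma=\{4^l+a:\text{cell $a$ has content $\gamma$ at time $l$}\}.
\]
Up to time $l$ the head visits only cells $a\le l<4^l/2$, and the input bits of these cells are found at the positions $4^l+a$ of the sets $R(X_i)$. Hence the transition rule gives Boolean expressions $E_\gamma$ in the sets $W_{\gamma'}$, $R(X_i)$, and their shifts by $\pm1$, such that
\[
W_\gamma=\Move(E_\gamma),
\]
with $5$ added to the right side when $\gamma$ is the initial content of cell $1$. The operation $\Move$ increases every number by at least $3$. So by induction on the position these equations have only one solution. It remains to require $W_\gamma=\emptyset$ whenever $\gamma$ contains the halting state, and to note that $C+2C+4C+8C=[0,1]$.
\end{proof}

\section{Marginal problems}\label{sec:marginal}

In this section we replace the condition $x\in C$ by equations between marginals. We write $f\mu$ for the image of a measure $\mu$ under a map $f$, and $\|\cdot\|$ for the total variation norm.

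\begin{definition}
A \emph{marginal problem} consists of a compact semialgebraic set $X$ and finitely many \emph{constraints}. A constraint is a pair $(f_i,g_i)$ of continuous semialgebraic maps from $X$ to one Euclidean space. The \emph{defect} of a Borel probability measure $\mu$ on $X$ is
\[
\df(\mu)=\sum_i\|f_i\mu-g_i\mu\|.
\]
\end{definition}

\begin{proposition}\label{prop:marginal}
Let $Z\subseteq[0,1]$ be effectively closed. There are a marginal problem with two constraints on a set $X$, a continuous semialgebraic map $\sigma\colon X\to[0,1]$, and $\delta\in(0,1]$ such that the fibers $X_s=\sigma^{-1}(s)$ have the following properties. If $s\in Z$, then some probability measure on $X_s$ has defect zero. If $s\notin Z$, then every probability measure on $X_s$ has defect at least $\delta$.
\end{proposition}

\subsection{A test for random sequences}

Consider two independent random points of a Cantor set. Shifting the digits of one of them leaves their joint law unchanged. For points outside the Cantor set, the same operation multiplies the ratio of their distances to it by a constant. So under an almost invariant law this ratio is rarely close to $1$. We will use a redundant encoding in which every error makes one such ratio close to $1$.

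Let $\Omega=\{0,\dots,15\}$, and let $e_\omega$ be the unit vectors in $\R^\Omega$. For $g\in\R^\Omega$ and $A\subseteq\Omega$ write $g(A)=\sum_{\omega\in A}g_\omega$. Two $4$-subsets of $\Omega$ \emph{cross} if they have exactly one common element. This means that they are independent events under the uniform distribution.

\begin{lemma}\label{lem:local}
Let $\G$ be a family of $4$-subsets of $\Omega$ containing a member of every crossing pair, and let $g\in\R^\Omega$.
\begin{enumerate}
\item[(a)] If $g(\Omega)=0$ and $g(A)=0$ for all $A\in\G$, then $g=0$.
\item[(b)] If $g(\Omega)=1$ and $g(A)\in\{0,1\}$ for all $A\in\G$, then $g=e_\omega$ for some $\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a $4$-set $R\notin\G$, or any $4$-set if $\G$ contains them all. Call the sets crossing $R$ \emph{columns}. All columns belong to $\G$. Exchanging one point of a column shows that a vector vanishing on all columns is constant on $R$ and on its complement. Hence it has the form $c(\mathbf 1-4\cdot\mathbf 1_R)$, and its value on a $4$-set $A$ is $4c(1-|A\cap R|)$. For every $\omega$ and $j\in\{0,2\}$ there are two crossing sets which avoid $\omega$ and meet $R$ in $j$ points each, so $\G$ contains such a set. Taking $j=0$ proves (a).

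For (b), any two disjoint columns extend to a partition of $\Omega$ into four columns, and exactly one of the four has value $1$. So $g$ is not constant on the columns, and there are $\omega,\omega'$, both inside or both outside $R$, with $g_\omega>g_{\omega'}$. Exchanging them shows that a column containing $\omega$ but not $\omega'$ has value $1$, and that a column containing $\omega'$ but not $\omega$ has value $0$. A column containing neither is disjoint from a column of the first kind, so it has value $0$. Thus all columns avoiding $\omega$ have value $0$, and by the partition property all others have value $1$. It follows that $g=e_\omega+c(\mathbf 1-4\cdot\mathbf 1_R)$. The cases $j=0$ and $j=2$ give $4c\in\{0,1\}$ and $-4c\in\{0,1\}$, so $c=0$.
\end{proof}

There are finitely many families of subsets of $\Omega$. So we can fix $\Lambda\ge1$ such that, for each family, the linear relations among the indicator vectors are spanned by integer vectors of $\ell^1$-norm at most $\Lambda$. Fix $b=16^r\ge2\Lambda+1$. Let $C_b$ be the set of numbers $\sum_{n\ge1}c_nb^{-n}$ with $c_n\in\{0,1\}$, and put $d(x)=\dist(x,C_b)$. The \emph{code} of a sequence $\xi\in\Omega^\N$ is $\sum_nb^{-n}e_{\xi_n}$. The set $\Sigma$ of all codes is a compact subset of the compact semialgebraic set
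\[
\Sigma_1=\big\{(e_\omega+h)/b : \omega\in\Omega,\ h\ge0,\ h(\Omega)=1/(b-1)\big\}.
\]
We measure distances in $\R^\Omega$ by the $\ell^1$-norm, so that $d(h(A))\le\dist(h,\Sigma)$ for all $A$.

\begin{lemma}\label{lem:dist}
There is $c>0$ such that for every $h\in\Sigma_1$ some crossing pair $A,A'$ satisfies
\[
\min\{d(h(A)),d(h(A'))\}\ge c\dist(h,\Sigma).
\]
\end{lemma}

\begin{proof}
Let $\eta$ be the largest value of the left side over all crossing pairs. Then Lemma~\ref{lem:local} applies to the family $\G$ of $4$-sets $A$ with $d(h(A))\le\eta$. For $A\in\G$ choose digits $c_n(A)\in\{0,1\}$ with $|h(A)-\sum_nc_n(A)b^{-n}|\le\eta$. This also holds for $A=\Omega$ with $c_n(\Omega)=1$.

Let $\sum_Ak_A\mathbf 1_A=0$ be an integer relation on $\G\cup\{\Omega\}$ of norm at most $\Lambda$. The integers $\rho_n=\sum_Ak_Ac_n(A)$ satisfy $|\rho_n|\le\Lambda$ and $|\sum_n\rho_nb^{-n}|\le\Lambda\eta$. If $\rho_n$ is the first of them which is nonzero, then this sum has absolute value at least $b^{-n}/2$. Hence $\rho_n=0$ whenever $b^{-n}>2\Lambda\eta$.

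For such $n$ the digits $c_n(A)$ satisfy all linear relations, so there is $g\in\R^\Omega$ with $g(A)=c_n(A)$ for all $A\in\G\cup\{\Omega\}$. By Lemma~\ref{lem:local}(b) we have $g=e_{\xi_n}$ for some $\xi_n$. Choose the remaining $\xi_n$ arbitrarily, and let $h'$ be the code of $\xi$. Then $(h-h')(\Omega)=0$, and $|(h-h')(A)|\le(1+4\Lambda)\eta$ for $A\in\G$. By Lemma~\ref{lem:local}(a), and because there are finitely many possible $\G$, the norm of $h-h'$ is at most an absolute constant times $\eta$.
\end{proof}

\begin{lemma}\label{lem:test}
There are a marginal problem on $\Sigma_1$ and a constant $\kappa$ with the following properties. The law of the code of a uniformly random sequence has defect zero. Every probability measure $\mu$ on $\Sigma_1$ satisfies $\mu(\Sigma_1\setminus\Sigma)\le\kappa\df(\mu)$.
\end{lemma}

\begin{proof}
For $h\in\Sigma_1$, each $h(A)$ lies in one of the two disjoint intervals $J_i=(i+[0,\frac1{b-1}])/b$, where $i\in\{0,1\}$. Define $T(x)=bx-i$ on $J_i$. The endpoints of $J_i$ lie in $C_b$, and $T$ maps $C_b\cap J_i$ onto $C_b$. Therefore $d(Tx)=b\,d(x)$. For every ordered crossing pair take the constraint
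\[
f(h)=\big(h(A),h(A')\big),\qquad g(h)=\big(T(h(A)),h(A')\big).
\]
For the code of a uniformly random sequence, the digits of $h(A)$ and $h(A')$ form two independent i.i.d.\ sequences, and $T$ shifts the first. So the defect is zero.

Now let $\mu$ be arbitrary, and put $E_j=\{(x,y):d(x)\ge b^jd(y)>0\}$ for $j\in\mathbb Z$. We have $f(h)\in E_j$ if and only if $g(h)\in E_{j+1}$. Hence
\[
f\mu(E_j\setminus E_{j+1})=g\mu(E_{j+1})-f\mu(E_{j+1})\le\|f\mu-g\mu\|.
\]
If $h\notin\Sigma$, then by Lemma~\ref{lem:dist} some crossing pair has $c\le d(h(A))/d(h(A'))\le1/c$. For this pair $f(h)\in E_j\setminus E_{j+1}$ with $-N\le j<N$, where $N$ depends only on $c$. Summing over the pairs and over $j$ gives the claim with $\kappa=2N$.
\end{proof}

\subsection{A test for prescribed numbers}

Lemma~\ref{lem:test} accepts random sequences, but the solutions in Proposition~\ref{prop:dioph} are not random. We get around this by writing a number as the difference modulo $1$ of two uniformly distributed numbers.

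\begin{lemma}\label{lem:prescribed}
There are a marginal problem on a set $Y$ and a continuous semialgebraic map $z\colon Y\to[0,1/15]$ with the following properties. For every $x\in C$, some probability measure on $z^{-1}(x)$ has defect zero. Every probability measure $\mu$ on $Y$ satisfies $\mu(z\notin C)\le\kappa\df(\mu)$.
\end{lemma}

\begin{proof}
A \emph{word} is a tuple $\mathbf u=(h^1,\dots,h^r)\in\Sigma_1^r$. Put
\[
\mathbf u(A)=\sum_{i=1}^r16^{r-i}h^i(A),\qquad\val(\mathbf u)=\sum_{\omega\in\Omega}\omega\,\mathbf u(\{\omega\}).
\]
Call the word \emph{valid} if each $h^i$ is the code of a sequence $\xi^i$. By interleaving, $u_{(n-1)r+i}=\xi^i_n$, valid words correspond to sequences $u\in\Omega^\N$. For a valid word we have $\mathbf u(A)=[\{m:u_m\in A\}]$ and $\val(\mathbf u)=\sum_mu_m16^{-m}$.

A \emph{certificate} for $y\in[0,2/15]$ consists of words $\mathbf u$, $\mathbf v$, and $\mathbf w^\omega$ for $\omega\in\Omega$, such that
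\begin{gather}
\val(\mathbf v)-\val(\mathbf u)\in\{y,y-1\},\label{eq:cert1}\\
\mathbf v(\omega+\{0,1,2,3\})=\mathbf u(\{\omega\})+\mathbf w^\omega(\{0,1,2\})\quad\text{for all }\omega\in\Omega.\label{eq:cert2}
\end{gather}
Here letters are added modulo $16$. A point of $Y$ is a number $z\in[0,1/15]$ together with certificates for $z$ and for $2z$. We impose the constraints of Lemma~\ref{lem:test} on every component of every word.

\medskip\noindent\textsl{The inequality:}
By Lemma~\ref{lem:test} it is enough to show that $z\in C$ if all words are valid. In that case \eqref{eq:cert2} holds digit by digit. So $v_m-u_m=s_m-16k_m$ with $s_m\in\{0,1,2,3\}$ and $k_m\in\{0,1\}$. By \eqref{eq:cert1},
\[
y\equiv\sum_ma_m16^{-m}\pmod1,\qquad\text{where }a_m=s_m-k_{m+1}\in\{-1,\dots,3\}.
\]
Both sides lie in $[-\frac1{15},\frac3{15}]$, so they are equal. Let $a_m$ and $a'_m$ be the digits obtained for $y=z$ and $y=2z$. Then $\sum_m(2a_m-a_m')16^{-m}=0$ and $|2a_m-a_m'|\le7$, which forces $2a_m=a_m'$ for all $m$. Thus $a_m\in\{0,1\}$ and $z\in C$.

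\medskip\noindent\textsl{Defect zero:}
Let $z\in C$ and $y\in\{z,2z\}$, so that the digits $y_m$ of $y$ lie in $\{0,1,2\}$. We need a random certificate in which each single word is valid and uniformly distributed. Take $u$ uniformly at random, and let $v$ be the digit sequence of $\val(\mathbf u)+y$ modulo $1$. Then $v$ is uniform too. Almost surely $v_m\equiv u_m+y_m+c_m\pmod{16}$, where the carry $c_m\in\{0,1\}$ is a function of $(u_j)_{j>m}$. Hence, for fixed $\omega$,
\[
\beta_m=\mathbf 1_{\omega+\{0,1,2,3\}}(v_m)-\mathbf 1_{\{\omega\}}(u_m)
\]
is $0$ or $1$. Given $(u_j)_{j>m}$ it has mean $3/16$, and the $\beta_j$ with $j>m$ are functions of $(u_j)_{j>m}$. So the $\beta_m$ are i.i.d. Given these bits, choose the letters $w^\omega_m$ independently, uniformly in $\{0,1,2\}$ if $\beta_m=1$ and uniformly in its complement otherwise. Then $w^\omega$ is a uniformly random sequence and \eqref{eq:cert2} holds.
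\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:marginal}]
Take $F$ from Proposition~\ref{prop:dioph}, and put
\[
X^0=\{y\in Y^m:F(z(y_1),\dots,z(y_m))=0\},\qquad\sigma(y)=\sum_{j=1}^42^{j-1}z(y_j).
\]
Impose the constraints of Lemma~\ref{lem:prescribed} on each $y_j$. If $s\in Z$, then a product of $m$ measures from that lemma lives on the fiber $X_s^0$ and has defect zero. If $s\notin Z$, then every point of $X_s^0$ has some $z(y_j)\notin C$. So every probability measure on $X^0_s$ has defect at least $1/\kappa$.

It remains to reduce the number of constraints. Let them be $(f^0_i,g^0_i)$ for $0\le i<k$. All of them map to $\R^2$. On $X=X^0\times\{0,\dots,k-1\}$ keep the map $\sigma$, and define
\begin{align*}
f_1(y,i)&=(y,i),&g_1(y,i)&=(y,i+1\bmod k),\\
f_2(y,i)&=(f^0_i(y),i),&g_2(y,i)&=(g^0_i(y),i).
\end{align*}
The product of a measure $\mu^0$ with the uniform measure has defect $\df(\mu^0)/k$. If $\mu$ on $X_s$ has defect $\eta$, then its average over the cyclic shifts is such a product, and it is within $k\eta$ of $\mu$. So $\df(\mu^0)/k\le(2k+1)\eta$, and we can take $\delta=1/(\kappa k(2k+1))$.
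\end{proof}

\section{From marginal problems to packing graphs}\label{sec:matching}

In this section we fix $t$ and put $n=4t+1$. Step $t$ narrowly fails to see that the complete graph $K_n$ has no perfect matching. Because it fails only narrowly, its optimal solution is rigid, and we use this rigidity to compare marginals.

\subsection{Matchings}

We call $1,\dots,n$ the \emph{points} of $K_n$. Matchings are the independent sets of its line graph. Let $x_e$ be the polynomial which indicates that the edge $e$ is used, and put $x_S=\prod_{e\in S}x_e$. The polynomial $z_v=1-\sum_{e\ni v}x_e$ indicates that the point $v$ is missed. For matchings $S$ define
\[
L_n(x_S)=\prod_{i=1}^{|S|}\frac1{n-2i+1}.
\]
Parts (a) and (b) of the next lemma are due to Potechin \cite[Theorem 1.2]{Potechin}. We include a short version of his argument.

\begin{lemma}\label{lem:parity}
For all points $v$ and edges $a,b$ we have:
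\begin{enumerate}
\item[(a)] $L_n(z_vp)=0$ if $\deg p\le2t-1$;
\item[(b)] $L_n(p^2)\ge0$ if $\deg p\le t$;
\item[(c)] $L_n(x_ax_bp^2)\ge0$ if $\deg p\le t-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $p=x_S$. If $S$ covers $v$, then $z_vp=0$. Otherwise $S$ has $n-2|S|-1$ extensions by an edge through $v$, and the claim follows from the definition.

(b) The moment matrix commutes with the permutations of the points. Suppose it has a negative eigenvalue. Projecting a suitable monomial onto the eigenspace gives a polynomial $p$ with $L_n(p^2)<0$ which is invariant under all permutations fixing some set $U$ of $2t$ points pointwise. For $u\in U$ let $o_u$ be the sum of the $x_e$ over the edges from $u$ to the complement of $U$. Let $N$ be the sum of the $x_e$ over the edges disjoint from $U$. Then $p$ is a linear combination of the orbit sums
\[
x_M\binom Nk\prod_{u\in U'}o_u,
\]
where $M$ is a matching inside $U$, $U'\subseteq U$, and $|M|+k+|U'|\le t$. Modulo the linear span of the $z_v$, each of $o_u$ and $N$ equals a polynomial of degree at most one in the edges inside $U$. So by (a) we have $L_n(p^2)=L_n(q^2)$ for a polynomial $q$ in the edges inside $U$. Now
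\[
q^2=\sum_Mq(M)^2\,x_M\prod_{u\in U\text{ missed by }M}(o_u+z_u),
\]
summed over the matchings inside $U$, and each term has degree at most $2t$. By (a) we may drop the $z_u$ when applying $L_n$. This gives $L_n(q^2)\ge0$, a contradiction.

(c) For $a=b$ use (b). If $a\ne b$ share a point, then $x_ax_b=0$. If they are disjoint, then $x_ax_bp^2=x_ax_bq^2$ for a polynomial $q$ of degree at most $t-1$ on the remaining $n-4$ points. So $L_n(x_ax_bp^2)=L_n(x_ax_b)L_{n-4}(q^2)$. This is nonnegative by (b) for $t-1$, which is trivial when $t=1$.
\end{proof}

\subsection{Labeled matchings}

Consider the six edges
\[
e_1=\{1,3\},\ \ e_2=\{2,4\},\ \ e_3=\{1,5\},\ \ e_4=\{2,3\},\ \ e_5=\{1,4\},\ \ e_6=\{2,5\}.
\]
Two of them are disjoint exactly when they are consecutive in the cyclic order. Let $X$ be a compact set of \emph{labels} and let $R\subseteq X\times X$ be closed. The graph $H(R)$ has a vertex $(e_j,\ell)$ for every $j$ and every $\ell\in X$, and one vertex for each of the other edges of $K_n$. Two distinct vertices are adjacent in the following cases:
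\begin{itemize}
\item[---] their edges have a point in common;
\item[---] they are $(e_j,\ell)$ and $(e_{j+1},\ell')$ with $j\le5$ and $\ell\ne\ell'$;
\item[---] they are $(e_6,\ell)$ and $(e_1,\ell')$ with $(\ell,\ell')\notin R$.
\end{itemize}
To form $G(R_1,R_2)$, take the disjoint union of $H(R_1)$ and $H(R_2)$. Then make each vertex $(e_1,\ell)$ of either copy adjacent to all vertices of the other copy whose edge contains the point $1$, except $(e_1,\ell)$ itself.

The \emph{graph of a marginal problem} with two constraints on $X$ is $G(R_1,R_2)$ with
\[
R_i=\{(\ell,\ell'):f_i(\ell)=g_i(\ell')\}.
\]
It has finite rank, with one clique for each edge in each copy.

\begin{proposition}\label{prop:graph}
The graph $G$ of a marginal problem with two constraints satisfies $\alpha(G)=4t$ and $\las_t(G)\le n$. Moreover:
\begin{enumerate}
\item[(a)] If every probability measure has defect at least $\delta\in(0,1]$, then $\las_t(G)\le n-c_t\delta^2$, where $c_t>0$ depends only on $t$.
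\item[(b)] If some probability measure has defect zero, then $\las_t(G)=n$.
\end{enumerate}
\end{proposition}

In each copy we keep the notation $x_e$ and $z_v$, where $x_e$ now indicates that $e$ is used with any label. An independent set has at most $2t$ vertices in each copy, and taking the edges $\{1,2\},\{3,4\},\dots,\{n-2,n-1\}$ in both copies attains this. So $\alpha(G)=4t$. The objective value of a feasible functional $L$ is $n-\eta$, where $2\eta$ is the sum of the numbers $L(z_v)\ge0$ over both copies. So $\las_t(G)\le n$.

\subsection{Rigidity; Proof of Proposition~\ref{prop:graph}(a)}

For odd $m\ge3$ consider unknowns $w_S$ indexed by the matchings of $K_m$, and the equations
\begin{equation}\label{eq:rigid}
w_S=\sum_{e\ni v}w_{S\cup\{e\}}.
\end{equation}
Here $S$ misses at least three points, $v$ is one of them, and $e$ ranges over the edges from $v$ to the others. If $S$ misses exactly three points, the equations force $w_{S\cup\{e\}}=w_S/2$ for its three extensions. So $w$ agrees on maximum matchings which differ in one edge. Such exchanges connect all maximum matchings, as one sees by following alternating paths and cycles. By downward induction $w_S$ depends only on $|S|$, and hence $w_{\{e\}}=w_\emptyset/(m-1)$. This last equation is therefore a linear combination of the equations \eqref{eq:rigid}. If those hold up to an error $\gamma$, then it holds up to an error $O(\gamma)$. In this subsection implied constants depend only on $t$.

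Let $L$ be feasible with objective value $n-\eta$, and work in copy $i$. Let $e$ be a labeled edge and let $\phi\colon X\to[-1,1]$ be Borel. Denote by $\phi_e$ the polynomial of degree one which equals $\phi(\ell)$ if $(e,\ell)$ is used and $0$ if $e$ is not used. Put $w_S=L(x_S\phi_e)$ for the matchings $S$ on the $n-2$ points outside $e$. If $|S|\le2t-2$, split $S$ into parts $S_1,S_2$ of size at most $t-1$. The error in \eqref{eq:rigid} is $L(z_vx_S\phi_e)$, and
\[
L(z_vx_{S_1}\cdot x_{S_2}\phi_e)^2\le L(z_vx_{S_1})\,L(x_{S_2}\phi_e^2)\le L(z_v)\,L(x_{S_2}x_e)\le2\eta.
\]
The middle step uses that the measure is positive and that $z_v(1-x_{S_1})$ is a $\{0,1\}$-valued polynomial of degree at most $t$. We conclude that for every edge $e'$ disjoint from $e$,
\begin{equation}\label{eq:nosignal}
L(x_{e'}\phi_e)=\frac{L(\phi_e)}{n-3}+O(\sqrt\eta).
\end{equation}
The same argument applies to $w_S=L(x_S)$ on all $n$ points, with $|S_1|\le t-1$ and $|S_2|\le t$. It gives $L(x_e)=1/(n-1)+O(\sqrt\eta)$.

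Define positive measures on $X$ by $\nu^i_j(\phi)=L(\phi_{e_j})$. The adjacency rules give the polynomial identities
\[
x_{e_{j+1}}\phi_{e_j}=x_{e_j}\phi_{e_{j+1}}\quad(j\le5),\qquad x_{e_1}(\psi\circ f_i)_{e_6}=x_{e_6}(\psi\circ g_i)_{e_1},
\]
for all Borel functions $\phi,\psi$ with values in $[-1,1]$. By \eqref{eq:nosignal}, the norms $\|\nu^i_j-\nu^i_{j+1}\|$ and $\|f_i\nu^i_6-g_i\nu^i_1\|$ are $O(\sqrt\eta)$. Hence $\|f_i\nu^i_1-g_i\nu^i_1\|=O(\sqrt\eta)$.

Indicating the copy by a superscript, the edges between the copies give
\[
\phi^1_{e_1}(1-z_1^2)=(1-z_1^1)\phi^2_{e_1}.
\]
So $\|\nu^1_1-\nu^2_1\|=O(\sqrt\eta)$ by Cauchy--Schwarz. If $\eta$ is below a constant depending on $t$, then $\nu_1^1$ has mass at least $1/n$, and its normalization has defect $O(\sqrt\eta)$. Thus in all cases $\eta\ge c_t\delta^2$. \qed

\subsection{A feasible solution; Proof of Proposition~\ref{prop:graph}(b)}

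Let $\mu$ have defect zero. Gluing two copies of $\mu$ along $f_i\mu=g_i\mu$ gives a probability measure $\pi_i$ on $R_i$ with both marginals equal to $\mu$. We show that the existence of $\mu,\pi_1,\pi_2$ implies $\las_t(G(R_1,R_2))\ge n$.

\medskip\noindent\textsl{Reduction to finitely many labels:}
Partition $X$ into finitely many Borel cells of small diameter. Use the cells of positive measure as new labels, and let $\bar R_i$ consist of the pairs of cells whose product meets $R_i$. The measures $\mu,\pi_1,\pi_2$ descend to the cells. Pick a point in each cell and apply the map $\Phi$ of Lemma~\ref{lem:realize}. By uniform continuity this gives $G(\bar R_1,\bar R_2)\to G(W,r)$, where $r\uparrow2$ as the diameters tend to zero. By Lemmas~\ref{lem:hom} and~\ref{lem:cont} we may therefore assume that $X$ is finite and that $\mu$ has full support.

\medskip\noindent\textsl{One copy:}
A matching contains at most two of the edges $e_j$, and we label them at random. If they are $e_6$ and $e_1$, we draw the pair of labels from $\pi_i$. Otherwise we give them a common label drawn from $\mu$. The result is independent in $H(R_i)$. Averaging a polynomial $p$ on $H(R_i)$ over the labels gives a polynomial $\E p$ on the matchings. The law of the labels on a submatching does not depend on the other edges, so $\deg\E p\le\deg p$. Put $L^i(p)=L_n(\E p)$. This functional is nonnegative on monomials, and $L^i(z_vp)=0$ for $\deg p\le2t-1$.

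Let $\deg p\le t$. Then
\[
\E p^2=(\E p)^2+\sum_A\chi_As_A,
\]
where $\chi_A$ indicates that the labeled edges of the matching form the nonempty set $A$, and $s_A$ is the variance of $p$ in that case. Once $A$ and the labels are fixed, $p-\E p$ is a polynomial of degree at most $t-1$ in the unlabeled edges. So $s_A$ is a sum of squares of such polynomials. We have
\[
\chi_{\{a,b\}}=x_ax_b\qquad\text{and}\qquad\chi_{\{a\}}=x_a\Big(z_v+\sum_bx_b\Big),
\]
where $v\in\{1,2\}$ is not on $a$, and the sum is over the unlabeled edges through $v$. Lemma~\ref{lem:parity} now gives $L^i(p^2)\ge0$. So $L^i$ is feasible for $H(R_i)$, with objective value $n/2$.

\medskip\noindent\textsl{Two copies:}
We make the copies conditionally independent given the state of $e_1$. For $\ell\in X$ let $\chi_\ell$ indicate the vertex $(e_1,\ell)$, and let $\chi_*=1-x_{e_1}$. From now on $\ell$ ranges over $X\cup\{*\}$. The numbers $m_\ell=L^i(\chi_\ell)$ are positive and do not depend on $i$. For monomials $p$ put
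\[
L^i_\ell(p)=\begin{cases}L^i(\chi_\ell p)/m_\ell&\text{if }\deg p\le2t-1,\\ L^i(p)&\text{if }\deg p=2t,\end{cases}
\]
so that $\sum_\ell m_\ell L^i_\ell=L^i$. These values are nonnegative. For $\ell=*$ this follows because $\chi_*$ is $z_1$ plus a sum of monomials. For monomials $p$ in the first copy and $q$ in the second, of total degree at most $2t$, define
\[
L(pq)=\sum_\ell m_\ell\,L^1_\ell(p)\,L^2_\ell(q).
\]
This functional extends $L^1$ and $L^2$ and is nonnegative on monomials. It vanishes on monomials containing an edge between the copies, since then each summand has a zero factor. So it defines a positive measure on the independent sets of $G(R_1,R_2)$ with objective value $n$.

It remains to show that the moment matrix is positive semidefinite. Put
\[
B^i_\ell(p,p')=L^i_\ell(p)L^i_\ell(p'),\qquad C^i_\ell(p,p')=L^i_\ell(pp')-B^i_\ell(p,p').
\]
The entry at two monomials $pq$ and $p'q'$ of degree at most $t$ is
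\[
\sum_\ell m_\ell\big(B^1_\ell B^2_\ell+C^1_\ell B^2_\ell+B^1_\ell C^2_\ell+C^1_\ell C^2_\ell\big),
\]
where first factors are evaluated at $(p,p')$ and second factors at $(q,q')$. We check that each of the four sums is a positive semidefinite matrix.

The first is a Gram matrix. The fourth vanishes unless $p,p',q,q'$ are all nonconstant, and then they all have degree at most $t-1$. In these degrees $C^i_\ell$ is positive semidefinite, because $m_\ell L^i_\ell(h^2)=L^i((\chi_\ell h)^2)\ge0$ for $\deg h\le t-1$. So the Schur product theorem applies. For the second sum put
\[
P_{pq}=\sum_\ell\chi_\ell\,\big(p-L^1_\ell(p)\big)\,L^2_\ell(q).
\]
This polynomial has degree at most $t$: either $\deg p\le t-1$, or $q=1$ and $P_{pq}=p-\sum_\ell\chi_\ell L^1_\ell(p)$. The second sum equals $L^1(P_{pq}P_{p'q'})$. If $\deg p+\deg p'\le2t-1$, this follows because the $\chi_\ell$ are orthogonal idempotents. Otherwise $q=q'=1$, and both sides equal $L^1(pp')-\sum_\ell m_\ell B^1_\ell(p,p')$. Hence the second sum is positive semidefinite, and by symmetry so is the third. \qed

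\section{Uncomputability}

\subsection{The halting problem; Proofs of Theorem~\ref{thm:gap} and Corollary~\ref{cor:finite}}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Enumerate the Turing machines as $M_1,M_2,\dots$. The set
\[
Z=\{0\}\cup\{1/m:M_m\text{ does not halt}\}
\]
is effectively closed. Fix a marginal problem and $\delta$ as in Proposition~\ref{prop:marginal}. Given $m$, restrict the problem to $X_{1/m}$, form its graph, and turn this graph into a container by Lemma~\ref{lem:realize}. The dimension does not depend on $m$. Proposition~\ref{prop:graph} gives the claim for any rational $\epsilon$ with $0<\epsilon\le c_t\delta^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Tarski's algorithm decides whether a given finite graph $H$ is an induced subgraph of the packing graph of $\K_M$, and whether $\las_t(H)>4t+1-\epsilon$. So we can enumerate the machines $M$ for which such an $H$ exists. By Lemma~\ref{lem:hom} none of them halts. Since the machines that do not halt cannot be enumerated, one of them is missing from the list. For this machine $\las_t(\K_M)=4t+1$, while all finite induced subgraphs have value at most $4t+1-\epsilon$.
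\end{proof}

\subsection{The values of the theta number; Proof of Theorem~\ref{thm:values}}

We need a family of graphs whose theta numbers fill an interval.

\begin{lemma}\label{lem:sphere}
For $s\in[0,1]$ let $S_s$ be the graph on the sphere $S^3$ whose independent pairs are the $\{x,y\}$ with $x\cdot y=-1/(1+s)$. Then $\las_1(S_s)=2+s$.
\end{lemma}

\begin{proof}
The kernel $F(x,y)=(1+s)\,x\cdot y$ in \eqref{eq:theta} gives the upper bound. Write $1/(1+s)=\cos\varphi$ with $0\le\varphi\le\pi/3$. Let $A$ be the operator on $L^2(S^3)$ which averages a function over $\{y:x\cdot y=-\cos\varphi\}$. By the Funk--Hecke formula, its eigenvalues on the nonconstant spherical harmonics are $\pm\sin(j\varphi)/(j\sin\varphi)$ with $j\ge2$, read as $\pm1$ if $\varphi=0$. We have $|\sin j\varphi|\le\frac j2\sin2\varphi$ for $j=2,3$, and hence for all $j\ge2$ by subadditivity of $|\sin|$. So these eigenvalues are at least $-\cos\varphi$.

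Put $\tau=2+s$. Take the rotation invariant measure with mass $1$ on the empty set, mass $\tau$ on the singletons, and mass $\tau(\tau-1)/2$ on the independent pairs. Let $p(S)=c+\sum_{x\in S}(a+f(x))$, where $f$ has mean zero. Then
\[
L(p^2)=(c+\tau a)^2+\tau\big(\langle f,f\rangle+(1+s)\langle f,Af\rangle\big)\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:values}]
Let $G(V,2)$ be the packing graph of a container, where we may assume $V\ne\emptyset$. For small rational $\eta>0$ we can compute a finite set $N$ of rational points within Hausdorff distance $\eta$ of $V$. Nearest point maps give
\[
G(V,2)\to G(N,2-2\eta)\to G(V,2-4\eta).
\]
By Lemmas~\ref{lem:hom} and~\ref{lem:cont}, the computable numbers $\las_t(G(N,2-2\eta))$ are upper bounds for $\las_t(G(V,2))$ and converge to it. This proves the first claim.

For the converse write $\theta=7+k+s_0$ with an integer $k\ge0$ and $0\le s_0<1$. The interval $Z=[0,s_0]$ is effectively closed. Apply Proposition~\ref{prop:marginal}, and let $G_s$ be the graph of the marginal problem on $X_s$ for $t=1$. By Proposition~\ref{prop:graph} there is $\epsilon>0$ such that $\las_1(G_s)=5$ for $s\le s_0$ and $\las_1(G_s)\le5-\epsilon$ for $s>s_0$. Choose a rational $s_1$ with $s_0\le s_1\le\min\{1,s_0+\epsilon\}$.

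In $S_s$ we replace the sphere by the disjoint union of its sixteen closed orthants, keeping the rule for independence. By Lemma~\ref{lem:hom} this does not change $\las_1$, and each orthant is a clique. Let $\Gamma_s$ be the disjoint union of $G_s$, $S_s$, and $k$ isolated vertices. By Lemmas~\ref{lem:hom} and~\ref{lem:sphere},
\[
\las_1(\Gamma_s)\le\theta\quad\text{for }0\le s\le s_1,\qquad\text{with equality for }s=s_0.
\]
Let $\Gamma$ be the graph on the pairs $(s,x)$, where $0\le s\le s_1$ and $x$ is a vertex of $\Gamma_s$. Its independent pairs are the $\{(s,x),(s,y)\}$ for which $\{x,y\}$ is an independent pair of $\Gamma_s$. This graph has finite rank, since the condition $s=s'$ can be added to the other equations by a sum of squares. By Lemma~\ref{lem:realize} it suffices to show $\las_1(\Gamma)=\theta$. The lower bound follows from $\Gamma_{s_0}\to\Gamma$.

For the upper bound identify $\Gamma$ with $G(W,2)$, let $W_s\subseteq W$ be the fiber over $s$, and let $\eta>0$. By Lemma~\ref{lem:cont}, for each $s$ there is $r<2$ with $\las_1(G(W_s,r))\le\theta+\eta$. By compactness $s$ has a closed neighborhood $U$ such that all fibers over $U$ lie within distance $(2-r)/2$ of $W_s$. The subgraph $\Gamma_U$ induced on these fibers then satisfies $\Gamma_U\to G(W_s,r)$. Finitely many such neighborhoods cover $[0,s_1]$. Assigning each fiber to the first neighborhood which contains it maps $\Gamma$ to the join of the corresponding graphs $\Gamma_U$. Lemma~\ref{lem:hom} now gives $\las_1(\Gamma)\le\theta+\eta$.
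\end{proof}

\begin{remark}
Uncomputable values, and the gap in Corollary~\ref{cor:finite}, can occur only where the bound jumps as a function of the distance. If $N\subseteq V$ is a finite $\eta$-net, then $G(V,2+2\eta)\to G(N,2)$. Suppose that $V$ is semialgebraic and that the monotone function $r\mapsto\las_t(G(V,r))$ is continuous at $r=2$. Then its value there is the supremum over the finite induced subgraphs. It can thus be approximated from below as well as from above, and it is a computable number.
\end{remark}

\begin{remark}
Our containers are built for the purpose, and their dimension is large. We do not know whether $\las_t$ is computable for containers in the plane, or for spherical codes when $t\ge2$. We have proved the converse in Theorem~\ref{thm:values} only for $t=1$, as we lack an analogue of Lemma~\ref{lem:sphere} for the higher steps.
\end{remark}

\end{document}
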